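\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ADV}{\mathrm{ADV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\why}[1]{\quad\triangleright\ \text{#1}}
\DeclareMathOperator{\tr}{tr}

\title{On Competitive Ratios of Asymmetric Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task system has $n$ states and a cost for moving between any two of them.
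For symmetric costs, Borodin, Linial and Saks showed that the optimal
deterministic competitive ratio is $2n-1$. Coppersmith, Doyle, Raghavan and Snir
found the same ratio for randomized algorithms facing an adaptive online
adversary. For asymmetric costs, the best general upper bound we know of has
remained $O(n^2)$, with or without randomization.

We show that every task system has a memoryless randomized algorithm with ratio
$2n-1$. In the worst case over task systems, this is exactly optimal against
adaptive online adversaries and optimal up to a constant factor against oblivious
ones. The bound holds even when moves have random outcomes, as in a Markov
decision process. It rests on a random walk whose expected hitting costs around
every loop are within a factor of $n-1$ of the optimal ones. We also give a
deterministic algorithm for task systems with ratio $O(n\log n)$, which leaves a
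logarithmic gap.
\end{abstract}

\section{Introduction}

Task systems \cite{BLS} are a basic model of online decision making. An agent
occupies one of $n$ states and receives tasks one at a time. The cost of serving
a task depends on the state, and the agent may first pay to move elsewhere. An
algorithm is judged by its competitive ratio, which compares its total cost with
that of an adversary serving the same tasks.

The original model does not require a move to cost the same as its reverse, and
in control problems it seldom does. The sharp results, however, assume symmetry,
in which case the ratio is $2n-1$ \cite{BLS,CDRS}. Without symmetry, the bound of
\cite{BLS} is multiplied by the \emph{cycle offset ratio}, the largest factor by
which reversing a cycle can increase its cost. This factor is $n-1$ on a directed
cycle, so the general bound is quadratic. To the best of our knowledge, it has
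remained open whether a linear ratio is possible in general.

The difficulty is one of direction. An adversary that steps from $x$ to $y$ must
be followed from $x$ to $y$, but the classic identities describe the return from
$y$ to $x$. To get around this, we borrow a viewpoint from Dai's study of Markov
decision processes (MDPs) \cite{Dai}. There, distance is measured by
\emph{expected hitting cost}. Potential-based shaping changes these one-way
costs, but it leaves their sum around a loop unchanged. A competitive ratio is
also blind to shaping, which changes any total cost by a bounded amount. So we do
not need a random walk that follows each move of the adversary cheaply. It is
enough to follow each \emph{loop} cheaply, and a potential will account for the
individual moves.

We first set up the definitions (Section~\ref{sec:prelim}). Next we recall that
every Markov chain is good at following its own moves (Lemma~\ref{lem:self}). A
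fixed point argument then gives a chain whose own moves are the hardest ones for
it to follow, so that it follows every loop well (Theorem~\ref{thm:pursuit}).
This chain yields our randomized algorithm (Section~\ref{sec:random}). The
deterministic algorithm uses shaping in a different way
(Section~\ref{sec:det}). Lower bounds and computation are treated in
Section~\ref{sec:additional}.

Our main contributions are the following.
\begin{itemize}
\item We settle the randomized problem. Every task system has a memoryless
$(2n-1)$-competitive algorithm, even if its moves are stochastic
(Theorem~\ref{thm:random}). The worst-case ratio is exactly $2n-1$ against
adaptive online adversaries and $\Theta(n)$ against oblivious ones.
\item We extend the optimal random walks of \cite{CDRS}, with the same constant
$n-1$, from symmetric costs to all directed graphs that are strongly connected and
all communicating MDPs (Corollary~\ref{cor:stretch}).
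\item We lower the deterministic bound for general task systems from $O(n^2)$ to
$8n\log_2 n+3n$ (Theorem~\ref{thm:det}). We do not know whether the logarithm is
necessary.
\end{itemize}
The proofs for Sections~\ref{sec:prelim} and~\ref{sec:main} are collected in
Appendix~\ref{sec:proofs}.

\section{Related works}

Borodin, Linial and Saks \cite{BLS} introduced task systems. They proved that the
deterministic ratio of every symmetric system is $2n-1$, and that the ratio of
every system is $O(n^2)$. Our deterministic algorithm starts from the work
function recurrence that underlies their optimal algorithm. What we add is a way
to reorder its steps so that the agent never has to pay for a reversed move.

The closest work is by Coppersmith, Doyle, Raghavan and Snir \cite{CDRS}. For any
symmetric cost matrix, they used electrical networks to design a random walk with
\emph{stretch} $n-1$. This means that following any path by the walk costs at
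most $n-1$ times the cost of that path in expectation, up to an additive
constant. They showed that this is optimal, and obtained the ratio $2n-1$ against
the adaptive online adversaries of \cite{BBKTW}. The use of hitting costs as a
potential function for task systems is theirs.

Tetali \cite{Tetali} extended the optimal walks to those asymmetric cost matrices
that are themselves the hitting times of an ergodic chain. He also proved the
inequality that we state as Lemma~\ref{lem:self}, which is a form of a trace
inequality for M-matrices \cite{FJMN}. We include a proof, based on the known
comparison between a chain and its symmetrization (see \cite{GL}). Our
contribution is the fixed point that turns this inequality into a walk for
\emph{every} cost structure.

Against an oblivious adversary, the worst-case randomized ratio of symmetric
systems is $\Theta(\log^2 n)$ \cite{BCLL,BCR}. An elementary example
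(Proposition~\ref{pro:oblivious}) shows that asymmetric systems admit no such
gain.

Potential-based shaping is due to Ng, Harada and Russell \cite{NHR}. Dai
\cite{Dai}, presenting joint work with Walter, defined the maximum expected
hitting cost of an MDP. He used the invariance of round trips to show that
shaping changes it by at most a factor of two. He also analyzed the value of a
state through the loops at that state. That work concerns estimation and regret,
and does not consider competitive analysis. MDPs with adversarial rewards are
usually studied through regret against a fixed policy \cite{EKM}, whereas our
adversary may change its behavior freely.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov decision processes and hitting costs}

Consider a state space $\states$ of size $n\ge2$, with a finite set of actions at
each state. Taking action $a$ at $x$ costs $c(x,a)>0$ and leads to $y$ with
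probability $p(y|x,a)$. These parameters are known. We assume throughout that the
MDP is \emph{communicating}, i.e., every state can be reached from every other.

\begin{defn}[Expected hitting cost, cf.\ \cite{Dai}]
Let $d(x,y)$ be the least expected total cost of reaching $y$ from $x$, with
$d(x,x)=0$. The \emph{maximum expected hitting cost} is
$\kappa:=\max_{x,y}d(x,y)$.
\end{defn}

If all transitions are deterministic, then $d$ is the shortest path distance of a
directed graph. Every $d$ that is positive off the diagonal and satisfies the
triangle inequality arises in this way. These are the \emph{task systems} of
\cite{BLS}.

\subsection{Problem statement}

In round $t=1,2,\dots$, a task $\ell_t:\states\to[0,\infty)$ is revealed. The
agent takes a finite number of actions, possibly none, and pays their costs. It
then serves the task at its current state $x$ and pays $\ell_t(x)$. An adversary
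serves the same tasks under the same rules in its own copy of the MDP. Both start
at a state $s_0$, and neither can foresee the outcome of a random transition.

An \emph{oblivious} adversary fixes all the tasks in advance, so in a task system
it can pay the offline optimum. An \emph{adaptive online} adversary chooses
$\ell_t$ knowing the entire history, including the agent's current state, and
serves $\ell_t$ before the agent responds. The former is a special case of the
latter.

Write $\ALG_T$ and $\ADV_T$ for the two total costs after $T$ rounds. An
algorithm is \emph{$\rho$-competitive} against a class of adversaries if there is
a constant $b$ such that $\Exp[\ALG_T]\le\rho\,\Exp[\ADV_T]+b$ for every $T$ and
every adversary in the class.

\subsection{Flows and potential-based shaping}

Given a potential $\varphi:\states\to\mathbb R$ and a function $g$ on
state-action pairs, the shaped function is
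\[
g^\varphi(x,a):=g(x,a)+\varphi(x)-\sum_y p(y|x,a)\,\varphi(y).
\]
We call $\varphi$ \emph{admissible} if $c^\varphi\ge0$.

\begin{defn}[Flow]
A \emph{flow} is a function $f\ge0$ on state-action pairs such that
\[
f(y):=\sum_a f(y,a)=\sum_{x,a}f(x,a)\,p(y|x,a)\qquad\text{for every }y.
\]
Its \emph{cost} is $\ip fc:=\sum_{x,a}f(x,a)\,c(x,a)$.
\end{defn}

With deterministic transitions, a flow is a nonnegative combination of loops.
Shaping does not change the cost of a flow. The second part of the next lemma is
a converse.

\begin{lem}[Potentials and flows]\label{lem:potential}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\varphi$ be admissible. Any adaptive sequence of actions that
starts at $x$ and stops almost surely, at a random state $Y$, has expected cost at
least $\Exp[\varphi(Y)]-\varphi(x)$. In particular,
$\varphi(y)-\varphi(x)\le d(x,y)$.
\item[(b)] If $\ip qg\ge0$ for every flow $q$, then $g^\varphi\ge0$ for some
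potential $\varphi$.
\end{enumerate}
\end{lem}

\subsection{The Markov chain of a flow}

A flow $f$ defines a continuous-time Markov chain that takes action $a$ at rate
$f(x,a)$ while at $x$. Let
\[
G_{xy}:=\sum_a f(x,a)\,p(y|x,a),\qquad
(Lv)(x):=\sum_y G_{xy}\bigl(v(x)-v(y)\bigr),\qquad
k(x):=\sum_a f(x,a)\,c(x,a).
\]
The generator of the chain is $-L$. Row $x$ and column $x$ of $G$ both sum to
$f(x)$, so $L\one=0$ and $\one^\top L=0$. We add a subscript $f$ when several
flows are in play.

We call $f$ \emph{irreducible} if its chain is. In this case the kernel of $L$
consists of the constants. Let $H(x,y)$ be the expected time for the chain to hit
$y$ from $x$, and let $K(x,y)$ be the expected cost of the actions it takes on the
way. Both vanish when $x=y$ and both satisfy the triangle inequality. Note that
$K$ is also the expected hitting cost of the stationary policy
$\pi_f(a|x):=f(x,a)/f(x)$.

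\section{Main results}\label{sec:main}

\subsection{Identities over loops}

Write $H_y:=H(\cdot,y)$ and $K_y:=K(\cdot,y)$, and let $e_y$ be the indicator
vector of $y$.

\begin{lem}[Hitting costs are shaped hitting times]\label{lem:loop}
Let $f$ be an irreducible flow of cost $m$. For every state $y$,
\begin{equation}\label{eq:loop}
LH_y=\one-n\,e_y,\qquad LK_y=k-m\,e_y.
\end{equation}
Furthermore, there is a potential $u$ such that for all $x,y$,
\begin{equation}\label{eq:shaped}
K(x,y)=\frac mn\,H(x,y)+u(x)-u(y).
\end{equation}
\end{lem}

The entries of \eqref{eq:loop} at $y$ describe the loops at $y$. For each unit of
time spent at $y$, these loops take $n$ units of time and cost $m$ in
expectation, whichever state $y$ is.

Now suppose that the chain and an adversary are both at $x$, and the adversary
takes action $a$. The expected time for the chain to catch up is the
\emph{pursuit time}
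\[
h_f(x,a):=\sum_y p(y|x,a)\,H(x,y).
\]

\begin{lem}[A chain pursues its own moves well \cite{Tetali}]\label{lem:self}
Every irreducible flow satisfies $\ip f{h_f}\le n(n-1)$.
\end{lem}

\subsection{Pursuit flows}

\begin{defn}[Pursuit flow]
An irreducible flow $f$ is a \emph{pursuit flow} if there is a potential
$\varphi$ such that
\begin{equation}\label{eq:pursuit}
h_f(x,a)\le n\,c^\varphi(x,a)\qquad\text{for all }(x,a).
\end{equation}
\end{defn}

To see the role of the potential, take two states, with a move of cost
$\epsilon<1$ in one direction and a move of cost $1$ in the other. The flow of
cost $1$ has both pursuit times equal to $1+\epsilon$. So \eqref{eq:pursuit}
fails for the cheap move if $\varphi=0$. It holds with equality once both costs
are shaped to $(1+\epsilon)/2$.

Scaling up any irreducible flow eventually makes it a pursuit flow. The question
is how small the cost can be.

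\begin{thm}[Existence of a cheap pursuit flow]\label{thm:pursuit}
Every communicating MDP with $n$ states has a pursuit flow of cost $n-1$.
\end{thm}

By Lemma~\ref{lem:potential}(b), it is enough to bound $\ip q{h_f}$ for every
flow $q$ of cost $n-1$. Lemma~\ref{lem:self} gives the required bound for the
single flow $q=f$. The proof chooses $f$ so that this is the worst case.

\begin{cor}[Stretch $n-1$ without symmetry]\label{cor:stretch}
Every communicating MDP has a stationary stochastic policy whose expected hitting
costs satisfy
\[
\sum_{i=1}^j K(x_{i-1},x_i)\le(n-1)\sum_{i=1}^j d(x_{i-1},x_i)
\]
for every loop of states $x_0,x_1,\dots,x_j=x_0$. In particular,
$K(x,y)+K(y,x)\le2(n-1)\kappa$ for all $x,y$.
\end{cor}

The constant $n-1$ cannot be improved for any symmetric task system \cite{CDRS}.
Note that the definition of $d$ allows a different policy for each destination,
while $K$ uses one policy for all of them.

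\subsection{A memoryless algorithm}\label{sec:random}

Algorithm~\ref{alg:pursuit} runs the chain of a pursuit flow, with the cost of
the current task setting its speed. It remembers nothing but the current state.

\begin{algorithm}[ht]
\caption{Pursuit algorithm (one round)}\label{alg:pursuit}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} pursuit flow $f$, current state $x$, task $\ell$.
\LOOP
\STATE With probability $1/\bigl(1+\ell(x)f(x)\bigr)$, serve the task at $x$ and
end the round.
\STATE Otherwise, take an action drawn from $\pi_f(\cdot|x)$ and set $x$ to the
resulting state.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}[Randomized competitive ratio]\label{thm:random}
Given a pursuit flow of cost $m$, Algorithm~\ref{alg:pursuit} satisfies
\[
\Exp[\ALG_T]\le(n+m)\bigl(\Exp[\ADV_T]+\kappa\bigr)
\]
for every $T$ and every adaptive online adversary. Hence every communicating MDP,
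and in particular every task system, has a memoryless $(2n-1)$-competitive
algorithm.
\end{thm}

\begin{rem}
The bound adapts to the instance. On a directed cycle with unit costs, the flow
of $1/n$ on every edge is a pursuit flow of cost $1$, so the ratio is at most
$n+1$.
\end{rem}

\subsection{A deterministic algorithm}\label{sec:det}

We now restrict to task systems. Here $\varphi$ is admissible exactly when
$\varphi(y)-\varphi(x)\le d(x,y)$ for all $x,y$.

Starting from $\varphi_0:=0$ and $x_1:=s_0$, we repeatedly raise the potential of
one state as far as admissibility allows. For $i\ge1$, let
\[
\alpha_i:=\varphi_{i-1}(x_i),\qquad
\beta_i:=\min_{y\ne x_i}\bigl\{\varphi_{i-1}(y)+d(y,x_i)\bigr\}.
\]
Let $x_{i+1}$ be a minimizing $y$, and obtain $\varphi_i$ from $\varphi_{i-1}$ by
changing its value at $x_i$ to $\beta_i$. By induction, each $\varphi_i$ is
admissible and $\delta_i:=\beta_i-\alpha_i\ge0$. Moreover,
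\begin{equation}\label{eq:tight}
\beta_i=\alpha_{i+1}+d(x_{i+1},x_i).
\end{equation}

We call step $i$ a \emph{job}. To perform it is to stay at $x_i$ until
$\delta_i$ has been paid for serving tasks. Performing the jobs in their natural
order would cost $d(x_i,x_{i+1})$ per move, but \eqref{eq:tight} only controls
the opposite direction. We will therefore perform them in another order.

\begin{defn}[Links and valid orders]
For distinct jobs $i$ and $j$, there is a \emph{link} $i\to j$ if
\begin{equation}\label{eq:link}
d(x_i,x_j)+\alpha_i-\alpha_j\le\delta_j.
\end{equation}
An ordering of a set of jobs is \emph{valid} if $i$ comes before $j$ whenever
$i<j$ and $i\to j$.
\end{defn}

The left side of \eqref{eq:link} is a shaped cost of moving from one job to the
other. So every constraint on the order comes with a cheap move. Two kinds of
links are always present:
\begin{itemize}
\item[(L1)] $i+1\to i$, by \eqref{eq:tight};
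\item[(L2)] $i\to j$ whenever $i<j$ and $x_i=x_j$, because then
$\alpha_i\le\beta_j$.
\end{itemize}

\begin{lem}[Valid orders preserve admissibility]\label{lem:valid}
If $D$ is an initial segment of a valid order of $\{1,\dots,N\}$, then the
potential $\psi_D(x):=\sum_{i\in D:\,x_i=x}\delta_i$ is admissible.
\end{lem}

\begin{lem}[A valid order with a short route]\label{lem:route}
Let $I$ be an interval of jobs that involve at most $r$ distinct states. There is
a walk along links within $I$, from $\max I$ to $\min I$, that contains a valid
order of $I$ as a subsequence and visits each job at most $1+8\log_2r$ times.
\end{lem}

The first lemma forces the adversary to pay, and the second bounds our own cost
of moving.

\begin{thm}[Deterministic competitive ratio]\label{thm:det}
Every task system with $n$ states has a deterministic algorithm that is
$(8n\log_2n+3n)$-competitive against the offline optimum.
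\end{thm}

\section{Additional results}\label{sec:additional}

\subsection{Lower bounds}

The first bound is known for every symmetric system \cite{BLS,CDRS}. We include
the standard averaging argument in the one case that we need.

\begin{pro}\label{pro:adaptive}
If $d(x,y)=1$ for all $x\ne y$, then no algorithm has ratio below $2n-1$ against
adaptive online adversaries.
\end{pro}

\begin{proof}
Let each task cost $\epsilon\le1$ at the agent's current state and $0$ elsewhere.
Maintain $2n-1$ adversaries, one at the agent's state and two at every other
state. Placing them initially costs less than $2n$. If the agent starts a round
at $x$ and ends it at $y\ne x$, then one adversary moves from $y$ to $x$ at the
start of the next round.

A round in which the agent ends where it began costs the agent at least
$\epsilon$, and the adversaries $\epsilon$ in total. Any other round costs the
agent at least $1$, and the adversaries at most $1+\epsilon$. So some adversary
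has $(2n-1)\,\Exp[\ADV_T]\le(1+\epsilon)\,\Exp[\ALG_T]+2n$. Since
$\ALG_T\ge\epsilon T$, the claim follows by letting $T\to\infty$ and then
$\epsilon\to0$.
\end{proof}

\begin{pro}\label{pro:oblivious}
For every $\epsilon>0$, there is a task system with $n$ states in which no
algorithm has ratio below $\frac12\lfloor n/2\rfloor-\epsilon$ against oblivious
adversaries.
\end{pro}

\begin{proof}
Arrange the states in $j=\lfloor n/2\rfloor$ levels of two states each, with any
leftover state on a further level. A move to a strictly higher level costs
$\eta\in(0,1)$, and every other move costs $1$. This satisfies the triangle
inequality.

A phase presents two tasks for each level $i=1,\dots,j$ in turn. The first costs
$0$ on level $i$ and $1$ elsewhere. The second costs $0$ at one uniformly random
state of level $i$ and $1$ elsewhere. The offline optimum pays at most $1+j\eta$
per phase. An agent that serves the first task off level $i$ pays at least $1$.
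Otherwise it is at the wrong state with probability $1/2$, and then pays at least
$1$ in the next round. So it pays at least $j/2$ per phase in expectation. Repeat
the phase independently many times and take $\eta$ small.
\end{proof}

\subsection{Finding a pursuit flow by concave maximization}

Theorem~\ref{thm:pursuit} relies on a fixed point. If we are content to bound a
one-way trip by a round trip, which loses a factor of two in the cost of the
flow, then a concave program suffices. A determinant is also maximized in the
symmetric construction of \cite{CDRS}.

Let $\bar L_f:=(L_f+L_f^\top)/2$ and $b_{xy}:=e_x-e_y$. Since the row and column
sums of $G$ agree,
\begin{equation}\label{eq:sym}
\bar L_f=\frac12\sum_{x,y}G_{xy}\,b_{xy}b_{xy}^\top.
\end{equation}

\begin{pro}\label{pro:concave}
Let $f$ maximize the concave function $\log\det(\bar L_f+\one\one^\top/n)$ over
the flows of cost $n-1$. Then $2f$ is a pursuit flow, and with it
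Algorithm~\ref{alg:pursuit} is $(3n-2)$-competitive.
\end{pro}

The proof is in Appendix~\ref{sec:proof-concave}.

\section{Discussions}

For randomized algorithms facing an adaptive online adversary, neither asymmetry
nor stochastic transitions raise the worst-case ratio above $2n-1$. Against an
oblivious adversary, asymmetry matters a great deal, since it raises the
worst-case ratio from $\Theta(\log^2n)$ to $\Theta(n)$.

Two questions remain. First, the worst-case deterministic ratio lies between
$2n-1$ and $O(n\log n)$. Our fixed point argument does not apply to it, because
the adversary can then choose its loops knowing the agent's future route. Second,
we do not know whether a pursuit flow of cost $n-1$ can be approximated in
polynomial time, although one of cost $2(n-1)$ comes from a concave program.

\appendix
\section{Detailed proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}

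\begin{proof}
(a) Admissibility says that each action costs at least the expected increase in
$\varphi$ that it causes. Sum this over the first $j$ actions, or fewer if the
sequence stops earlier. Then let $j\to\infty$, using monotone convergence for the
cost and bounded convergence for $\varphi$.

(b) Let $M$ be the matrix with
$(M\varphi)(x,a)=\sum_yp(y|x,a)\varphi(y)-\varphi(x)$. The flows are the vectors
$q\ge0$ with $M^\top q=0$. By assumption, the linear program that minimizes
$\ip qg$ over the flows has value $0$. So its dual is feasible, i.e.,
$M\varphi\le g$ for some $\varphi$. This is $g^\varphi\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loop}}

\begin{proof}
For $x\ne y$, conditioning on the first action gives
\[
f(x)H(x,y)=1+\sum_zG_{xz}H(z,y),\qquad
f(x)K(x,y)=k(x)+\sum_zG_{xz}K(z,y).
\]
This is \eqref{eq:loop} at every entry other than $y$. In each equation of
\eqref{eq:loop}, both sides sum to zero, because $\one^\top L=0$ and
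$\sum_xk(x)=m$. So the entries at $y$ agree as well.

It follows that $L(K_y-\frac mnH_y)=k-\frac mn\one$ does not depend on $y$. Hence
the functions $K_y-\frac mnH_y$ differ from one another by constants. Let $u$ be
any one of them. Since $K_y-\frac mnH_y$ vanishes at $y$, it equals $u-u(y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:self}}

\begin{proof}
We first bound round trips. By \eqref{eq:sym} and irreducibility, $\bar L$ is
positive semidefinite and its kernel consists of the constants. Let $\bar L^+$ be
its pseudoinverse. Fix $x\ne y$, and put $v:=H_y-H_x$ and $C:=H(x,y)+H(y,x)$.
Then $b_{xy}^\top v=C$, and $Lv=n\,b_{xy}$ by \eqref{eq:loop}. Hence
$v^\top\bar Lv=v^\top Lv=nC$. Since $b_{xy}$ lies in the range of $\bar L$, the
Cauchy--Schwarz inequality gives
$C^2\le(b_{xy}^\top\bar L^+b_{xy})(v^\top\bar Lv)$. Therefore
\begin{equation}\label{eq:round}
H(x,y)+H(y,x)\le n\,b_{xy}^\top\bar L^+b_{xy},
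\end{equation}
which also holds trivially for $x=y$.

The entry at $x$ of $LH_x=\one-ne_x$ reads $\sum_yG_{xy}H(y,x)=n-1$. So the
return trips can be subtracted exactly:
\begin{align*}
\ip f{h_f}
&=\sum_{x,y}G_{xy}\bigl(H(x,y)+H(y,x)\bigr)-n(n-1)\\
&\why{By \eqref{eq:round} and \eqref{eq:sym}}\\
&\le2n\tr(\bar L^+\bar L)-n(n-1)\\
&\why{$\bar L$ has rank $n-1$}\\
&=n(n-1).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pursuit}}

We use Kakutani's theorem \cite{Kakutani}. Suppose that $\Gamma$ maps each point
of a nonempty compact convex set in Euclidean space to a nonempty convex subset
of that set, and that $\Gamma$ has a closed graph. Then $g\in\Gamma(g)$ for some
$g$.

\begin{proof}
Let $\mathcal F$ be the set of flows of cost $n-1$. It is convex, and it is
compact because $c>0$. The policy that picks actions uniformly induces an
irreducible chain. Rescaling its stationary state-action distribution gives a
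flow $f_0\in\mathcal F$ that is positive on every pair.

Fix $\epsilon\in(0,1/2]$. For $g\in\mathcal F$, the flow
$g^\epsilon:=(1-\epsilon)g+\epsilon f_0$ is irreducible, so $h_{g^\epsilon}$
depends continuously on $g$. Let $\Gamma(g)$ be the set of maximizers of
$\ip q{h_{g^\epsilon}}$ over $q\in\mathcal F$. This map satisfies the hypotheses
of Kakutani's theorem. Take a fixed point $g$ and put $f_\epsilon:=g^\epsilon$.
For every $q\in\mathcal F$,
\begin{align}
(1-\epsilon)\ip q{h_{f_\epsilon}}
&\le(1-\epsilon)\ip g{h_{f_\epsilon}}\notag\\
&\why{Pursuit times are nonnegative}\notag\\
&\le\ip{f_\epsilon}{h_{f_\epsilon}}\notag\\
&\why{By Lemma~\ref{lem:self}}\notag\\
&\le n(n-1).\label{eq:fixed}
\end{align}

Next we let $\epsilon\to0$. Write $H^\epsilon$ for the hitting times of
$f_\epsilon$. Taking $q=f_0$ in \eqref{eq:fixed} bounds $H^\epsilon(x,y)$,
uniformly in $\epsilon$, whenever $p(y|x,a)>0$ for some $a$. Since the MDP is
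communicating, the triangle inequality bounds all entries of $H^\epsilon$. So
along a sequence $\epsilon\to0$, we have $f_\epsilon\to f\in\mathcal F$ and
$H^\epsilon\to H$ for some matrix $H$. In the limit, $H(y,y)=0$ and
$L_fH_y=\one-ne_y$ for every $y$.

The flow $f$ is irreducible. Otherwise its chain would have a nonempty closed set
that omits some state $y$. At a minimizer $x$ of $H_y$ over that set, we would
have $(L_fH_y)(x)\le0$, whereas this entry equals $1$. The limiting equations
therefore have a unique solution, and $H$ is the matrix of hitting times of $f$.

Passing to the limit in \eqref{eq:fixed} gives $\ip q{h_f}\le n(n-1)=n\ip qc$ for
all $q\in\mathcal F$. By scaling, $\ip q{c-h_f/n}\ge0$ for every flow $q$.
Lemma~\ref{lem:potential}(b) now provides a potential that satisfies
\eqref{eq:pursuit}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stretch}}

\begin{proof}
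Let $f$ be any pursuit flow, with potential $\varphi$. For each state $x$, define
\begin{equation}\label{eq:w}
w_x(y):=\varphi(y)+H(x,y)/n.
\end{equation}
The potential $w_x$ is admissible, because
\begin{align*}
c^{w_x}(y,a)
&=c^\varphi(y,a)-\frac1n\sum_zp(z|y,a)\bigl(H(x,z)-H(x,y)\bigr)\\
&\why{By the triangle inequality for $H$, and then \eqref{eq:pursuit}}\\
&\ge c^\varphi(y,a)-h_f(y,a)/n\ \ge\ 0.
\end{align*}
By Lemma~\ref{lem:potential}(a), $w_x(y)-w_x(x)\le d(x,y)$. That is,
\[
H(x,y)/n\le d(x,y)+\varphi(x)-\varphi(y).
\]
Now take the flow of Theorem~\ref{thm:pursuit} and the policy $\pi_f$. Substitute
this bound into \eqref{eq:shaped} with $m=n-1$, and sum around the loop. The terms
in $\varphi$ and $u$ cancel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
Let $\rho:=n+m$. With $w_x$ from \eqref{eq:w} and $u$ from \eqref{eq:shaped},
define
\begin{equation}\label{eq:Phi}
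\Phi(x,y):=\rho\,w_x(y)+u(x)=H(x,y)+K(x,y)+u(y)+\rho\,\varphi(y),
\end{equation}
where $x$ is the agent's state and $y$ is the adversary's. We examine the two
halves of a round, conditioning on everything that precedes each.

\emph{The adversary's actions.} The agent's state $x$ is fixed, and $w_x$ is
admissible by the previous proof. By Lemma~\ref{lem:potential}(a) and the first
expression in \eqref{eq:Phi}, the expected increase in $\Phi$ is at most $\rho$
times the expected cost of these actions.

\emph{The agent's response.} Now the adversary is at a fixed state $y$, where it
has paid $\ell(y)$. Write $\Phi_y:=\Phi(\cdot,y)$. By \eqref{eq:loop} and the
second expression in \eqref{eq:Phi},
\begin{equation}\label{eq:LPhi}
L\Phi_y=\one+k-\rho\,e_y.
\end{equation}
Let $V(x)$ be the expectation of the agent's cost in this round plus the final
value of $\Phi_y$, when the agent starts at $x$. It is finite, because the
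probability of ending the round in each iteration is bounded away from zero.
Conditioning on the first iteration gives
\[
\bigl(1+\ell(x)f(x)\bigr)V(x)
=\ell(x)+\Phi_y(x)+\ell(x)\Bigl(k(x)+\sum_zG_{xz}V(z)\Bigr).
\]
Equivalently, $V(x)+\ell(x)(LV)(x)=\Phi_y(x)+\ell(x)(1+k(x))$. Put
$U:=V-\Phi_y$. Then \eqref{eq:LPhi} yields
\[
U(x)+\ell(x)(LU)(x)=\rho\,\ell(x)\,e_y(x)\le\rho\,\ell(y).
\]
At a maximizer $x$ of $U$ we have $(LU)(x)\ge0$. Hence $U\le\rho\,\ell(y)$
everywhere. In words, the agent's expected cost plus the expected increase in
$\Phi$ is at most $\rho$ times what the adversary paid to serve the task.

\emph{Summation.} Add these bounds over $T$ rounds. Then let the adversary return
to $s_0$, at an expected cost of at most $\kappa$, and apply the first bound once
more. If $X$ is the agent's final state, we obtain
\[
\Exp[\ALG_T]+\Exp[\Phi(X,s_0)]-\Phi(s_0,s_0)
\le\rho\bigl(\Exp[\ADV_T]+\kappa\bigr).
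\]
Finally, $\Phi(X,s_0)-\Phi(s_0,s_0)=H(X,s_0)+K(X,s_0)\ge0$. The ratio $2n-1$
follows from Theorem~\ref{thm:pursuit}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}

\begin{proof}
Note that $\varphi_j(x)=\sum_{i\le j:\,x_i=x}\delta_i$. By (L2), a valid order
lists the jobs at each state in increasing order. Fix $x\ne y$. We must show that
$\psi_D(y)\le\psi_D(x)+d(x,y)$. This is clear if $D$ has no job at $y$.
Otherwise, let $j$ be the largest job at $y$ in $D$, so that
$\psi_D(y)=\beta_j$.

Suppose that every job $i<j$ at $x$ belongs to $D$. Then
$\psi_D(x)\ge\varphi_j(x)\ge\beta_j-d(x,y)$, because $\varphi_j$ is admissible.

Otherwise, let $i<j$ be the smallest job at $x$ outside $D$, so that
$\psi_D(x)=\alpha_i$. Job $j$ comes before job $i$ in a valid order, so there is
no link $i\to j$. By \eqref{eq:link}, this means $\beta_j<\alpha_i+d(x,y)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:route}}

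\begin{proof}
We use induction on $r$. If $r=1$, then $I$ is a single job, since consecutive
jobs are at different states. Let $r\ge2$.

\emph{Reduction to the strongly connected case.} Consider the directed graph of
links within $I$. By (L1), its strongly connected components are intervals, and
no link goes from an earlier component to a later one. So validity imposes no
constraint between different components. Given a suitable walk for each
component, we concatenate these walks from the last component to the first, using
(L1). This adds no visits. Hence we may assume that $I$ is strongly connected.

\emph{Recursion.} Cut $I$ from left to right into intervals $P_1,\dots,P_J$, each
as long as possible subject to involving at most $\lfloor r/2\rfloor$ states. By
induction, each $P_t$ has a walk from $\max P_t$ to $\min P_t$ that contains a
valid order of $P_t$ and visits each job at most $1+8\log_2r-8$ times. We use
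these walks in the order $P_1,\dots,P_J$, which gives a valid order of $I$. It
remains to supply connecting paths
\begin{itemize}
\item from $\max I$ to $\max P_1$, and from $\min P_J$ to $\min I$;
\item from $\min P_t$ to $\max P_{t+1}$, for $1\le t<J$.
\end{itemize}
We show that together they add at most $8$ visits to each job.

\emph{Connecting paths.} For $t<J$, let $P_t^+$ consist of $P_t$ and the next
job. By maximality, $P_t^+$ involves more than $r/2$ states. So any two of these
sets involve a common state.

Let $2\le t\le J-3$. Choose $i\in P_{t-1}^+$ and $j\in P_{t+2}^+$ with
$x_i=x_j$. Then $i\le\min P_t$ and $j>\max P_{t+1}$. Descend from $\min P_t$ to
$i$ by (L1), go to $j$ by (L2), and descend to $\max P_{t+1}$ by (L1). This path
is simple, and its interior lies in $P_{t-1}^+\cup P_{t+2}^+$. More precisely,
the interior omits $\min P_t$, so it lies in $P_{t-1}\cup P_{t+2}^+$. A job
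belongs to one of the sets $P_t$ and to at most two of the sets $P_t^+$. So these
paths add at most $3$ visits to it.

At most five connections are left: the two in the first item, and those with
$t\in\{1,J-2,J-1\}$. Since $I$ is strongly connected, each can be made by a simple
path in $I$. They add at most $5$ visits to each job.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

The passage between continuous and discrete time below follows \cite{BLS}.

\begin{proof}
Let $B:=1+8\log_2n$ and $Q:=\sum_{i\le N}\delta_i$. By \eqref{eq:tight} and
$\alpha_1=0$,
\[
Q=\alpha_{N+1}+\sum_{i\le N}d(x_{i+1},x_i),
\]
so $Q\to\infty$ as $N\to\infty$. Fix $N$ so large that
\begin{equation}\label{eq:N}
(B+1)Q+\kappa\le n(B+2)\bigl(Q/n-\kappa\bigr).
\end{equation}
Take the walk and the valid order that Lemma~\ref{lem:route} gives for
$I=\{1,\dots,N\}$ and $r=n$.

\emph{A virtual agent.} View round $t$ as the time interval $[t-1,t)$, during
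which staying at $x$ costs $\ell_t(x)$ per unit time. A virtual agent may move
instantly at any moment, and works in periods. In each period it goes from $x_1$
to $x_N$ and then follows the states of the walk back to $x_1$. Along the way it
performs each job once, in the valid order. Since $Q>0$, only finitely many
periods meet any one round.

Sum \eqref{eq:link} along the walk. The terms in $\alpha$ telescope, so the moves
of the walk cost at most $BQ+\alpha_1-\alpha_N\le BQ$. Including the jobs and the
move to $x_N$, a period costs the virtual agent at most $(B+1)Q+\kappa$.

\emph{The actual agent.} Upon seeing $\ell_t$, the agent simulates the virtual
agent through round $t$. Among the states visited in that round, it moves to one
with the smallest $\ell_t$ and serves the task there. This costs no more than the
virtual agent pays for staying during the round. The agent's states form a
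subsequence of the virtual agent's states, so by the triangle inequality its
moves also cost no more in total.

\emph{The adversary.} Consider one complete period. Let $\psi(x)$ be the amount
that the virtual agent has paid so far in this period for staying at $x$. At every
moment, $\psi$ is a convex combination of $\psi_D$ and $\psi_{D'}$, where $D$ and
$D'$ are consecutive initial segments of the valid order. So $\psi$ is admissible
by Lemma~\ref{lem:valid}.

Place the adversary, throughout each round, at the state where it serves that
round's task. Follow the value of $\psi$ at the adversary's state. While the
adversary stays at $y$, this value grows at rate at most $\ell_t(y)$. When it
moves from $y$ to $z$, the value grows by at most $d(y,z)$. So the total growth is
at most the adversary's cost. The value starts at $0$ and ends at
$\varphi_N(y)$ for some $y$. Since $\varphi_N$ is admissible and sums to $Q$, we
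have $\varphi_N(y)\ge Q/n-\kappa$.

Thus the adversary pays at least $Q/n-\kappa$ in every complete period. By
\eqref{eq:N}, the ratio is at most $n(B+2)=8n\log_2n+3n$. The final incomplete
period contributes only an additive constant.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:concave}}\label{sec:proof-concave}

\begin{proof}
The determinant is positive at the flow $f_0$ from the proof of
Theorem~\ref{thm:pursuit}, hence also at $f$. By \eqref{eq:sym}, the undirected
graph underlying $G$ is then connected. A flow sends equal amounts in both
directions across every cut, so $f$ is irreducible.

Let $q$ be a flow of cost $n-1$. The derivative of the objective at $f$ in the
direction $q-f$ is $\tr\bigl(\bar L_f^+(\bar L_q-\bar L_f)\bigr)$, and it is
nonpositive. So $\tr(\bar L_f^+\bar L_q)\le n-1$. With $H$ the hitting times of
$f$,
\begin{align*}
\ip q{h_f}
&=\sum_{x,a,y}q(x,a)\,p(y|x,a)\,H(x,y)\\
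&\why{By \eqref{eq:round} for $f$, dropping the return trip, and \eqref{eq:sym}
for $q$}\\
&\le2n\tr(\bar L_f^+\bar L_q)\ \le\ 2n\ip qc.
\end{align*}
Doubling a flow halves its pursuit times. Hence $\ip q{c-h_{2f}/n}\ge0$ for every
flow $q$. By Lemma~\ref{lem:potential}(b), $2f$ is a pursuit flow. Its cost is
$2(n-1)$, so Theorem~\ref{thm:random} gives the ratio $3n-2$.
\end{proof}

\end{document}
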